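# Sampling with Inexact Scores and Data: An Information–Query Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gu, Tian, Yang and Zhu showed that an inexact score need not identify a log-smooth, log-Sobolev target unless its error is sub-Gaussian. We ask what remains of this obstruction when the sampler also sees data. Statistically, nothing remains: one sample and a score with $L^2$ error $\varepsilon$ determine the target to total variation $O(\varepsilon)$ in every dimension. However, the obstruction returns as an exponential query lower bound. With one sample, polynomial smoothness, and $L^p$ error $\varepsilon$ for $p\ge2$, the best accuracy achievable with polynomially many queries is
$$\Theta_p\left(\min\left\{1,\ \varepsilon+\frac{\varepsilon^p\log d}{\log^{p/2-1}(1/\varepsilon)}\right\}\right).$$
Langevin Monte Carlo attains this rate, and improving on it can take $e^{\Omega(d)}$ queries.

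## 1 Introduction

The impossibility theorem of [GTYZ26] rests on an ambiguity. Two distant Gaussians can share one approximate score, once the error may have heavier tails than those assumed in [YW26]. A single draw from the target tells these Gaussians apart, which suggests the following question.

**Problem 1.** *A sampler has oracle access to $s\approx s_\pi:=\nabla\log\pi$ and also receives data from $\pi$. How accurately can it produce a new, independent sample? Do the tails of the score error still matter?*

We call $\pi$ a *target* if it is $L$-log-smooth on $\mathbb R^d$ and satisfies a $1$-log-Sobolev inequality (LSI). For $\varepsilon\in(0,\frac12]$, let
$$\lambda_p(\varepsilon):=\varepsilon^p\log^{1-p/2}(1/\varepsilon).$$

**Theorem 1** (Informal, see Theorems 2 and 3). *Fix $p\ge2$, let $L=d^{26}$, and give the sampler one data point and a score with $L^p$ error $\varepsilon$.*

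1. *With $(d/\varepsilon)^{O(d)}$ queries, the optimal error is $\Theta(\varepsilon)$.*
2. *With any budget between $\mathrm{poly}(d/\varepsilon)$ and $e^{cd}$, it is $\Theta_p(\min\{1,\varepsilon+\lambda_p(\varepsilon)\log d\})$.*

*Under sub-Weibull error, or sub-Gaussian error with a small parameter, $e^{cd}$ queries and $e^{c\sqrt d}$ data points can leave constant error even as $\varepsilon\to0$ with $d$.*

In contrast, under the assumptions of [YW26], one data point and polynomially many queries give error $O(\varepsilon)$. Thus, up to constants, the boundary found in [GTYZ26] survives the addition of data. It becomes the boundary for *efficient* dimension-free sampling.

Our hard example keeps the two-well geometry of [GTYZ26], but hides it in a random graph so that the sampler cannot see which well it occupies. To forget its data point, the sampler must walk for time of order $\log d$. Meanwhile it crosses into the wrong well at rate $\lambda_p(\varepsilon)$.

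The closest earlier guarantees are those of [KV23, KLV24] for Langevin dynamics started at data. For log-Sobolev targets, and more generally their mixtures, [KLV24] bounds the effect of $L^2$ error by roughly $\varepsilon\sqrt{\log d}$. For a single target, we sharpen this to the optimal rate for every $p\ge2$ and show that the threshold $\varepsilon\approx1/\sqrt{\log d}$ binds every efficient algorithm. The negative result of [CCSW26] for data-based initialization concerns Langevin dynamics with a score that depends on the initial data. Ours allows any algorithm and fresh data.

With scores at *all noise levels*, [GMRR26] proves a bound of the form $\varepsilon+\varepsilon^2T$ for reverse diffusion over a horizon $T$, under a Poincaré inequality. Our efficient upper bound at $p=2$ is its Langevin counterpart. That work removes the second term with an inefficient estimator and asks whether there is a computational–statistical gap. We prove such a gap for the unsmoothed score, which does not settle their question. Their estimator uses the closeness of any two targets consistent with the scores, a property that fails in our setting by [GTYZ26].

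Our lower bound borrows the random-forest argument from graph property testing [GR02, CKK+18], and the use of codes to embed a graph in Euclidean space from [Rub16].

**Preliminaries.** We write $c,C$ for positive constants and $\asymp$ for equality up to constant factors. We use the error notions of [GTYZ26].

**Definition 1** (Score error). Let $s$ be measurable and $\Delta:=\|s-s_\pi\|$. The pair $(s,\pi)$ has *$\varepsilon$-$L^p$ error* if $\mathbb E_\pi\Delta^p\le\varepsilon^p$. It has *$\varepsilon$-$(\beta,r)$-MGF error* if $\frac1r\log\mathbb E_\pi e^{r\Delta^\beta}\le\varepsilon^\beta$.

**Definition 2** (Sampling error). After $(s,\pi)$ is fixed, an algorithm receives independent $X^1,\dots,X^M\sim\pi$, queries $s$ adaptively, and returns $Y$. Its *error* is
$$\mathbb E\,\mathsf{TV}\big(\mathrm{Law}(Y\mid X^1,\dots,X^M),\pi\big)=\mathsf{TV}\big(\mathrm{Law}(X^1,\dots,X^M,Y),\pi^{\otimes(M+1)}\big).$$

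An $\alpha$-LSI states that $\mathrm{Ent}(f^2)\le\frac2\alpha\mathbb E\|\nabla f\|^2$. We use these standard facts [BGL14, DS96].

- The LSI tensorizes and passes to Lipschitz images. It holds for $\alpha$-strongly log-concave laws on convex sets, and with a universal constant for the uniform law on $[0,1]$.
- If $\rho\le C\rho'$, then $\mathrm{Ent}_\rho\le C\,\mathrm{Ent}_{\rho'}$ (Holley–Stroock).
- The uniform law on $q\ge2$ points satisfies $\mathrm{Ent}(f^2)\le C\log q\cdot\mathrm{Var}f$.
- An $\alpha$-LSI implies the Poincaré inequality $\mathrm{Var}f\le\frac1\alpha\mathbb E\|\nabla f\|^2$ and, for $1$-Lipschitz $\psi$, the transport inequality
$$\mathrm{Cov}(f^2,\psi)^2\le\tfrac2\alpha\,\mathbb E[f^2]\,\mathrm{Ent}(f^2).\tag{1}$$
- A target has covariance at most $I$, $\mathbb Es_\pi=0$, $\mathbb E\|s_\pi\|^2\le Ld$, and $L\ge1$. Its Langevin semigroup $P_t$ contracts mean-zero functions by $e^{-t}$ in $L^2(\pi)$ and is hypercontractive:
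$$\|P_tf\|_{1+(b-1)e^{2t}}\le\|f\|_b\qquad(b>1).\tag{2}$$

## 2 Lower Bounds

Fix integers $m\ge H\ge H_0$, where $H_0$ is a large universal constant. Put $n:=Hm^2$ and $J:=Hm$. The parameter $H$ is the height of the barrier between the wells.

**The hidden chain.** For $0\le j<2J$, let
$$N_j:=\left\lceil\exp\left(2n-\tfrac1m\min\{j,2J-1-j\}\right)\right\rceil .$$
The state space $V$ consists of triples $v=(a,j,i)$, with *signs* $a\in\{\pm1\}^n$, *height* $0\le j<2J$, and $i\in[N_j]$. Its size $N$ is at most $e^{3n}$. A state is on the *right* if $j\ge J$, and on the *left* otherwise.

One step of the chain $P$ resamples a uniformly chosen coordinate of $a$. Independently, it moves $j$ to each admissible $j'=j\pm1$ with probability $\frac14\min\{1,N_{j'}/N_j\}$, and otherwise keeps $j$. It then redraws $i$ uniformly. The matrix $P$ is symmetric, with entries at most $e^{-n}$.

Let $F(v):=(2j-2J+1)_+/m\in[0,2H]$, and let $\nu_v\propto e^{-F(v)}$. One step changes $F$ by at most $2/m$. Under $\nu$, height $j$ has probability $\asymp e^{-j/m}/m$, so $\nu[j\ge J-1]\le Ce^{-H}$. Define
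$$\mathcal D(f):=\sum_{\{v,w\}}P(v,w)\min\{\nu_v,\nu_w\}(f(v)-f(w))^2.$$

**Lemma 1.** *We have $\mathrm{Ent}_\nu(f^2)\le Cn\,\mathcal D(f)$. Moreover, if $P$ starts from the uniform law, the correlation $\rho_t$ between its sides at times $0$ and $t$ satisfies $0\le\rho_t\le\exp(-cHe^{-H}t/n)$.*

*Proof.* Decompose the entropy by conditioning on $(a,j)$. The law $\nu$ is uniform on each fiber, which has at most $e^{3n}$ points. The chain resamples within the fiber with probability at least $\frac14$. Hence the conditional entropies contribute at most $Cn\mathcal D(f)$.

Let $g(a,j)$ be the root mean square of $f$ on a fiber. The squared difference of $g$ between two fibers is at most the mean of $(f(v)-f(w))^2$ over pairs from them. By tensorization, it therefore suffices to prove inequalities with constant $Cn$ for the signs and the height separately. For the signs, this is the tensorized two-point inequality.

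For the height, let $G$ be a standard planar Gaussian conditioned on $\|G\|^2<4H$. Then $m\|G\|^2/2$ is a $2\sqrt n$-Lipschitz image of $G$, with density proportional to $e^{-x/m}$ on $[0,2J)$. Extend a function $g$ on heights to be constant on each $[j,j+\frac12]$ and on the last unit interval, and linear elsewhere. The LSI for this density and Holley–Stroock give
$$\mathrm{Ent}(g^2)\le Cn\sum_{j<2J-1}\frac{e^{-j/m}}m(g(j+1)-g(j))^2,$$
as required.

For the second claim, the height chain is lazy and reversible with respect to $\eta_j\propto N_j$, and its moves have probability at least $c$. Since $\sum_j1/\eta_j\le Cm^2e^H$, Cauchy–Schwarz bounds the squared oscillation of any function by $Cm^2e^H$ times its Dirichlet form. The spectral gap is thus at least $ce^{-H}/m^2=cHe^{-H}/n$. Laziness makes all eigenvalues nonnegative. ∎

**The graph.** Let $D:=n^3$. Form a graph $G$ on $V$ by including each edge $\{v,w\}$ independently with probability $DP(v,w)$. Call $G$ *good* if all degrees lie in $[D/2,2D]$ and, for every $f$,
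$$\mathcal D_G(f):=\frac1D\sum_{\{v,w\}\in G}\min\{\nu_v,\nu_w\}(f(v)-f(w))^2\ge\tfrac12\mathcal D(f).$$

**Lemma 2.** *The graph is good with probability at least $1-e^{-n}$.*

*Proof.* Chernoff's bound handles the degrees. We have $\mathbb E\mathcal D_G=\mathcal D$. Each summand of $\mathcal D_G$ is at most $2\mathrm{Var}_\nu(f)/D\le Cn\mathcal D(f)/D$, by linearizing Lemma 1.

The matrix Chernoff bound [Tro12] applies to independent positive semidefinite matrices of dimension at most $N$ and norm at most $b$ whose means sum to $I$. It states that their sum dominates $I/2$ except with probability $Ne^{-1/(8b)}$. Apply it to functions modulo constants, with inner product $\mathcal D$ and $b=C/n^2$. ∎

Let $\delta:=1/100$. For a large constant $C_0$, fix $N$ unit vectors in $\mathbb R^{C_0n}$, called *labels*, whose pairwise inner products lie in $[-\delta,\delta]$. Assign them to states by a uniformly random bijection $v\mapsto z_v$. Let $o$ be the state that receives the first label. The *list* of a label is the set of labels of its neighbors in $G$.

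We now turn the labelled graph into a hard example.

**Proposition 1.** *Every good labelled graph yields a target $\pi$ on $\mathbb R^{C_0n}$ with $L=n^{26}$, and an $L$-Lipschitz field $s$, with the following properties.*

1. *The value $s(x)$ is computable from the list of $z_o$ and the lists of at most $33$ further labels determined by $x$.*
2. *The error satisfies $\pi[\Delta>0]\le Ce^{-H}$, $\pi[\Delta>C\sqrt H]\le e^{-cn^6}$, and $\Delta\le Cn$ everywhere.*

*Proof.* We build the example at unit scale and rescale at the end.

*Step 1: the field $s$.* Let $\tau:=n^{-3}$ and $\sigma:=n^{-6}$. Draw $U=(v,w,t)$ as follows. The state $v$ is uniform in $V$. Then $w$ is uniform among its neighbors, with one extra option $\star$ when $v=o$. Finally $t$ is uniform in $[0,1]$.

Let $Z,Z'$ be independent standard Gaussians, with $Z'$ conditioned on $\|\tau Z'\|\le3$. Set $X:=y(U)+\xi$, where
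$$(y(U),\xi):=\begin{cases}\big(z_v+\tfrac t2(z_w-z_v),\ \sigma Z\big),&w\ne\star,\\ \big(z_o,\ \sigma Z+t\tau Z'\big),&w=\star.\end{cases}$$
Thus $X$ is usually a noisy point on a half-edge, and $\Pr[\|\xi\|>\delta]\le e^{-cn^6}$. With $\varphi$ the density of $\mathcal N(0,\sigma^2I)$, the density of $X$ is
$$\mu^\circ(x)=\mu_\star(x)+\mathbb E\big[\mathbb I_{w\ne\star}\,\varphi(x-y(U))\big],$$
where $\mu_\star$ is the contribution of $w=\star$.

The term $\mu_\star$ masks distant edges. To see this, suppose $\|y\|\le1$ and $\|x-y\|\ge\delta$. Move $y$ a distance $\delta$ toward $x$ to obtain $y'$. The point $z_o+t\tau Z'$ lies within $\delta/2$ of $y'$ whenever $t\ge1-\delta/12$ and $\|z_o+\tau Z'-y'\|\le\delta/4$. This event has probability at least $e^{-C/\tau^2}$. On it, the squared distance from $z_o+t\tau Z'$ to $x$ is at most $\|x-y\|^2-\delta^2/4$. Since $\Pr[w=\star]\ge e^{-4n}$,
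$$\mu_\star(x)\ge e^{-4n-C/\tau^2+\delta^2/(8\sigma^2)}\varphi(x-y)\ge e^{cn^{12}}\varphi(x-y).$$

Let $\chi$ be a smooth radial cutoff with values in $[0,1]$, equal to $1$ up to radius $\delta$ and $0$ beyond $2\delta$. Define
$$\mu(x):=\mu_\star(x)+\mathbb E\big[\mathbb I_{w\neq\star}\,(\chi\varphi)(x-y(U))\big],\qquad s:=\nabla\log\mu.$$
The masking bound gives
$$(1-e^{-cn^{12}})\mu^\circ\le\mu\le\mu^\circ.\tag{3}$$
All mixture centers have norm at most $4$. Hence the first two derivatives of $\mu/\varphi$ are bounded by $C\sigma^{-2}\mu^\circ/\varphi$ and $C\sigma^{-4}\mu^\circ/\varphi$. By (3), $s$ is $Cn^{24}$-Lipschitz.

A half-edge at $v$ affects $s(x)$ only if $\|x\|\le2$ and $\langle x,z_v\rangle\ge0.4$. If $q$ labels satisfy this, summing them gives $0.4q\le2\sqrt{q+\delta q^2}$, so $q\le33$. This proves the first property.

*Step 2: the target.* Let $\ell_u(x):=F(u)+\frac4m(\langle x,z_u\rangle-2)$ and
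$$\Phi_0(x):=\max\Big\{0,\ \max_{u\in V}\min\big\{\ell_u(x),\ 20H(\langle x,z_u\rangle-0.1)\big\}\Big\}.$$
Let $\Phi(x)$ be the average of $\Phi_0$ over the ball of radius $\delta$ about $x$. Then $\Phi\ge0$ is $20H$-Lipschitz, and $\nabla\Phi$ is $Cn^2$-Lipschitz. Set
$$\pi\propto\mu e^{-\Phi},\qquad\text{so that}\qquad s-s_\pi=\nabla\Phi.$$

Suppose $x$ is within $2\delta$ of $z_v+\frac t2(z_w-z_v)$ for an edge $\{v,w\}$. Its inner products with $z_v$, $z_w$, and any other label are within $0.03$ of $1-\frac t2$, $\frac t2$, and $0$, respectively. So the other labels contribute negative terms to $\Phi_0$, and $v$ contributes $\ell_v$. If $\langle x,z_w\rangle\ge0.2$, then $w$ contributes $\ell_w$. Otherwise $\langle x,z_v-z_w\rangle>\frac12$, which forces $\ell_w\le\ell_v$. In both cases $\Phi_0=\max\{0,\ell_v,\ell_w\}$.

Consequently, within $\delta$ of this half-edge, $\Phi(x)$ depends only on $x,z_v,z_w,j(v),j(w)$, and
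$$|\Phi(x)-F(v)|\le1,\qquad\|\nabla\Phi(x)\|\le\tfrac4m,\qquad\Phi(x)=\|\nabla\Phi(x)\|=0\ \text{ if }j(v)\le J-2.\tag{4}$$

Reweight the law of $(U,Z,Z')$ by $e^{-\Phi(X)}$, and call the result the *tilted law*. Under it, $X$ has density $\pi^\circ\propto\mu^\circ e^{-\Phi}$. By (4), the normalizing constant is at least $\frac13$, so $\|\xi\|>\delta$ still has probability at most $e^{-cn^6}$. Moreover,
$$|\Phi(X)-F(v)|\le1+20H\tau(\|Z\|+\|Z'\|),$$
so before tilting, $\mathbb E[e^{-\Phi(X)}\mid U]\asymp e^{-F(v)}$. The tilted law of $U$ is therefore within constant factors of the law $\bar\nu$ that draws $v\sim\nu$ and then draws $w,t$ as before. In particular, under the tilted law,
$$\Pr\big[j(v)\ge J-1\ \text{ or }\ \|\xi\|>\delta\big]\le Ce^{-H}.\tag{5}$$

*Step 3: an LSI along the edges.* Let $g(U)\ge0$ be differentiable in $t$, with matching values wherever half-edges meet. We claim
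$$\mathrm{Ent}_{\bar\nu}(g^2)\le Cn\,\mathbb E_{\bar\nu}(\partial_tg)^2.\tag{6}$$
Write $g(v)$ for the value at $t=0$. Put $b(v):=\mathbb E[(\partial_tg)^2\mid v]$ and $\bar g(v):=\mathbb E[g^2\mid v]^{1/2}$. For each $t$, Cauchy–Schwarz gives $\mathbb E_w(g(v,w,t)-g(v))^2\le b(v)$. Hence $(\bar g(v)-g(v))^2\le b(v)$, and tensorizing over $(w,t)$ gives
$$\mathrm{Ent}(g^2\mid v)\le C\log D\cdot b(v).$$
For an edge, $(g(v)-g(w))^2$ is at most twice the integral of $(\partial_tg)^2$ over its two halves. The degree bounds now give $\mathcal D_G(\bar g)\le C\,\mathbb E_\nu b$. By Lemma 1 and goodness, $\mathrm{Ent}_\nu(\bar g^2)\le Cn\,\mathbb E_\nu b$. Adding the two entropy bounds proves (6).

*Step 4: an LSI in space.* We use the two-scale argument of [GOVW09], with all expectations under the tilted law. It suffices to treat bounded smooth $f$ with bounded gradient and positive infimum.

Given $U$, the map $(Z,Z')\mapsto X$ is affine and $2\tau$-Lipschitz. So the conditional law of $(Z,Z')$ is $\frac12$-strongly log-concave on a fixed convex set, and
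$$\mathrm{Ent}(f(X)^2\mid U)\le C\,\mathbb E[\|\nabla f(X)\|^2\mid U].\tag{7}$$
The function $g(U):=\mathbb E[f(X)^2\mid U]^{1/2}$ has matching values where half-edges meet. With $\psi:=\langle\nabla\Phi(X),\partial_tX\rangle$, differentiation gives
$$2g\,\partial_tg=2\,\mathbb E[f\langle\nabla f,\partial_tX\rangle\mid U]-\mathrm{Cov}(f^2,\psi\mid U).$$
Here $\|\partial_tX\|\le3$, and $\psi$ is Lipschitz in $(Z,Z')$ with constant $Cn^2\tau\le1$. By Cauchy–Schwarz, (1), and (7), we obtain $(\partial_tg)^2\le C\,\mathbb E[\|\nabla f\|^2\mid U]$.

Combining (6), (7), and Holley–Stroock gives $\mathrm{Ent}_{\pi^\circ}(f^2)\le Cn\,\mathbb E_{\pi^\circ}\|\nabla f\|^2$. By (3), the same holds for $\pi$.

Finally, shrink space by a factor $\sqrt{Cn}$. The target now satisfies a $1$-LSI. Both $s$ and $s_\pi$ are Lipschitz with constant $Cn^{25}\le n^{26}$, and the error is multiplied by $\sqrt{Cn}$. Since $\sqrt n/m=\sqrt H$ and $H\sqrt n\le n$, the second property follows from Step 2 and (3). ∎

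The next result shows that a sampler must either stay correlated with its data or risk the wrong well. We allow products of $k$ examples, which will let us reduce $L$ to $\mathrm{polylog}(d)$.

**Proposition 2.** *Suppose $kHe^{-H}\le1$. Suppose also that either $M=1$, or $k=1$ and $M\le e^{\sqrt n/64}$. Every algorithm with $M$ samples and at most $e^{n/20}$ queries has error at least*
$$c\theta,\qquad\theta:=\min\{1,\ kHe^{-H}\log(kn)\},$$
*on some product of $k$ examples from Proposition 1.*

*Proof.* Draw $k$ independent labelled graphs and work at unit scale. Call a probability *negligible* if it is $O(ke^{-H})$. Since $ke^{-H}\le\theta/H$, negligible terms can be absorbed by taking $H_0$ large. As $n\ge H^3$, terms of size $ke^{-cn}$ are negligible. This includes the probability that some graph is not good.

Let $\hat v(x)$ be the state whose label has the largest inner product with $x$. In the construction above, $\hat v(X)\in\{v,w\}$ whenever $\|\xi\|\le\delta$.

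*Step 1: simulation from lists.* In each graph, first request the list of $z_o$. Generate that graph's block of each sample by rejection. A *trial* picks a uniform label $z_v$, requests its list, completes the draw of $X$, and accepts with probability $e^{-\Phi(X)}$. Then run the algorithm using Proposition 1. Finally, request the list of $u_i:=\hat v(Y_i)$ for each output block $Y_i$.

Abort if any of the following occurs:

- a list has size outside $[D/2,2D]$;
- a trial picks a previously seen label, or has $\|\xi\|>\delta$;
- $n$ consecutive trials fail.

Each graph receives at most $e^{n/10}$ requests and reveals at most $S:=e^{n/5}$ labels. On a good graph, trials succeed with probability at least $\frac13$. Thus aborts are negligible, and by (3), so is the difference between the simulated and true experiments.

*Step 2: replacing the graphs by forests.* Consider the following ideal process. A requested label that has not been seen starts a new tree, with an independent uniform state. The first request at a node with state $v$ creates $\mathrm{Poisson}(D)$ children. They receive independent states from $P(v,\cdot)$ and uniformly random unused labels. The reply lists these children and the node's parent, if any.

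Expose the real graph and labelling only as needed, and couple each request to the ideal one. There are three ways to fail.

- A uniform state has already been seen. This has probability at most $S/N$.
- The Bernoulli edge indicators differ from the corresponding Poisson counts. This has probability at most $\sum_w(DP(v,w))^2\le D^2e^{-n}$.
- A new edge reaches a seen state. This has probability at most $DSe^{-n}$.

The total failure probability is negligible, so we work in the ideal process.

Condition on a non-aborted transcript. This consists of the labelled forests, the draws and acceptance bits of all trials, and the algorithm's randomness. It does not include the states. Only the acceptance bits carry information about them, and the likelihood of each bit depends only on the heights of one root and one of its children.

Given the transcript, the trees are therefore independent. Each carries the chain $P$ from a uniform root, reweighted by at most one such likelihood. In particular, the signs keep their unweighted law.

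Let $t_i$ be the depth of $u_i$ if its tree came from an accepted trial, and let $t_i:=\infty$ otherwise. Put $T:=\frac n8\log(kn)$.

*Step 3: long walks cross the barrier.* Likelihoods are at most $1$. So the conditional probability of an event is at least the unweighted expectation of its indicator times the likelihood. By (4), acceptance has likelihood $1$ when the root has height at most $J-2$. Rejection has likelihood at least $\frac12$ when that height is at least $J+m$. The heights in between have unweighted probability $O(e^{-H})$.

Hence a node at depth $t$ is on the right with conditional probability at least
$$\frac{1-\rho_t}4-Ce^{-H},\qquad\frac{1+\rho_t}8-Ce^{-H},\qquad\text{or}\qquad\frac12,$$
according as its tree came from an accepted trial, a rejected trial, or no trial. If $t_i>T$, Lemma 1 shows that $u_i$ is on the right with probability at least $c\min\{1,He^{-H}\log(kn)\}$.

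Let $\mathcal E_1$ be the event that some $u_i$ is on the right. If at least $k/2$ indices have $t_i>T$, independence gives $\mathcal E_1$ conditional probability at least $c\theta$.

*Step 4: short walks remember the data.* Otherwise, more than $k/2$ indices have $t_i\le T$. Their trees all belong to the same sample $X^l$, because $M=1$ or $k=1$. Define
$$\Sigma_l:=\sum_{i=1}^k\big\langle a(\hat v(X^l_i)),\,a(u_i)\big\rangle.$$
For two nodes at tree distance $t$, the inner product of their signs has mean $n(1-\frac1n)^t$. Its variance is at most $n$, since distinct coordinate products have covariance $(1-\frac2n)^t-(1-\frac1n)^{2t}\le0$. For nodes in different trees, the mean is $0$ and the variance is $n$.

So $\Sigma_l$ has variance at most $kn$ and mean at least
$$\tfrac{kn}2\left(1-\tfrac1n\right)^{T+1}\ge\tfrac12(kn)^{3/4}.$$
By Chebyshev's inequality, $\mathcal E_2:=\{\max_l\Sigma_l\ge\frac14(kn)^{3/4}\}$ has conditional probability at least $\frac12$.

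*Step 5: comparison with a fresh sample.* Steps 3 and 4 show that $\Pr[\mathcal E_1]\ge c\theta$ or $\Pr[\mathcal E_2]\ge\frac15$.

Now replace $Y$ by an independent sample from the target. By (5), $\mathcal E_1$ becomes negligible. To handle $\mathcal E_2$, generate the extra sample by further trials. It then occupies new trees, so each $\Sigma_l$ is a sum of $kn$ independent uniform signs. By Hoeffding's inequality, $\Pr[\mathcal E_2]\le Me^{-\sqrt{kn}/32}\le\frac1{10}$, up to negligible terms.

For fixed labelled graphs, both events are functions of $(X^1,\dots,X^M,Y)$. The error averaged over good graphs is therefore at least $c\theta$. ∎

**Theorem 2.** *Let $n_*:=\min\{d,L^{1/26}\}$ be sufficiently large in terms of $p,\beta,r$. Consider an algorithm with $M\le e^{c\sqrt{n_*}}$ samples and at most $e^{cn_*}$ queries. Each of the following holds for some target and some $L$-Lipschitz $s$.*

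1. *For $p\ge2$ and $1/n_*\le\varepsilon\le\frac12$, the pair has $\varepsilon$-$L^p$ error, and the algorithm has error at least $c_p\min\{1,\lambda_p(\varepsilon)\log n_*\}$.*
2. *For $\beta\in(0,2)$ and $r>0$, the pair has $\varepsilon$-$(\beta,r)$-MGF error with $\varepsilon=(\log n_*)^{-1/\beta+o(1)}$, and the algorithm has error at least $c$. The same holds for $\beta=2$ and $r$ below a universal constant, with $\varepsilon=O_r((\log n_*)^{-1/4})$.*
3. *For $M=1$, $p\ge2$, and any $\varepsilon\in(0,\frac12]$, the pair has $\varepsilon$-$L^p$ error, and the algorithm has error at least $c_p\min\{1,\varepsilon+\lambda_p(\varepsilon)\log n_*\}$. If $p=2$ and $L\ge\log^{100}d$, then $\log n_*$ can be replaced by $\log d$.*

*Proof.* Given $H$, take $m:=\lfloor\sqrt{n_*/(C_0H)}\rfloor$. In every case below, $m\ge H$ and $n\asymp n_*$. Pad to dimension $d$ with standard Gaussian coordinates and their exact scores. Proposition 1 gives
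$$\mathbb E_\pi\Delta^p\le C_pH^{p/2}e^{-H},\qquad\mathbb E_\pi e^{r\Delta^\beta}\le1+Ce^{-H+r(CH)^{\beta/2}}.\tag{8}$$

For the first claim, take $k=1$ and the least $H\ge H_0$ with $C_pH^{p/2}e^{-H}\le\varepsilon^p$. Then $H\asymp_p\log(1/\varepsilon)$ and $He^{-H}\asymp_p\lambda_p(\varepsilon)$, so Proposition 2 applies.

For the second, take $k=1$ and $H=\lceil\log\log n_*\rceil$. Then $\theta\ge c$, and (8) gives the stated values of $\varepsilon$.

For the third, the field $s(x)=-x$ has error $\varepsilon$ for both $\pi_\pm=\mathcal N(\pm\varepsilon e_1,I)$. With one sample, the algorithm's errors on these targets sum to at least $\mathsf{TV}(\pi_+,\pi_-)\int\min\{\pi_+,\pi_-\}\ge c\varepsilon$. This bound suffices when $\varepsilon<1/n_*$. Otherwise, combine it with the first claim.

For the refinement at $p=2$, we may assume $n_*<\sqrt d$ and $\varepsilon>1/\log d$. Take $k=\lfloor\sqrt d\rfloor$ and the least $H\ge H_0$ with $C_2kHe^{-H}\le\varepsilon^2$. Then $H=O(\log d)$, while $n_*\ge\log^{3.8}d$, so indeed $m\ge H$. Squared errors add over the factors, and $kHe^{-H}\asymp\varepsilon^2$. Proposition 2 completes the proof. ∎

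## 3 Upper Bounds

In this section constants may depend on $p\ge2$. Put $\lambda:=\lambda_p(\varepsilon)$, $\ell:=\log(1/\varepsilon)$, and $t_0:=\log(2p)$, and note that $\varepsilon^{p+1}\le C\lambda$. Let $h$ be the largest number at most $\varepsilon^{p+1}/(L^2d)$ for which $t_0/h$ is an integer. Let $(X_t)$ be the stationary diffusion $dX_t=s_\pi(X_t)\,dt+\sqrt2\,dW_t$.

The logarithm in $\lambda$ arises because this diffusion leaves rare sets quickly.

**Lemma 3.** *Let $\pi(A)\le\varepsilon$, let $f$ vanish outside $A$, and let $q\ge1$. Then*
$$\Big\|h\sum_{0\le i<t_0/h}f(X_{ih})\Big\|_q\le C_q\,\ell^{1/q-1}\|f\|_q.$$

*Proof.* By Riesz–Thorin interpolation, it suffices to treat integer $q$, and we may take $f\ge0$. For $b>1$ and $t\le t_0$, Hölder's inequality and (2) give $\|\mathbb I_AP_tg\|_b\le e^{-c_b\ell t}\|g\|_b$. Thus, for $1\le i<q$,
$$\|fP_tg\|_{q/(i+1)}\le e^{-c\ell t}\|f\|_q\|g\|_{q/i}.$$
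Iterating, for $0\le t_1\le\dots\le t_q\le t_0$ we get
$$\mathbb E\prod_if(X_{t_i})\le\|f\|_q^q\prod_{i<q}e^{-c\ell(t_{i+1}-t_i)}.$$
Expand the $q$th power of the sum. Each of the $q-1$ gaps contributes a factor $h\sum_{i\ge0}e^{-c\ell ih}\le C/\ell$. ∎

**Proposition 3.** *Let $\pi$ be a target, and let $(s,\pi)$ have $\varepsilon$-$L^p$ error. Start at one sample and iterate $x\leftarrow x+hs(x)+\sqrt{2h}\,\mathcal N(0,I)$. After $Tt_0/h$ steps, with $T=\lceil C\log(dL/\varepsilon)\rceil$, the error is $O(\varepsilon+\lambda\log(dL))$.*

*Proof.* Write $P:=P_{t_0}$, and let $K$ be the kernel of $t_0/h$ iterations. We approximate $K$ by a kernel that mixes rapidly.

*Step 1: stopping the likelihood ratio.* Let $\bar t:=h\lfloor t/h\rfloor$. From a fixed starting point, both the diffusion and the continuously interpolated iteration have laws equivalent to that of $\sqrt2$ times Brownian motion. By Girsanov's theorem, the density of the iteration with respect to the diffusion is $\Lambda_t=\exp(R_t-\frac12\langle R\rangle_t)$, where
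$$R_t:=\frac1{\sqrt2}\int_0^t\langle s(X_{\bar u})-s_\pi(X_u),dW_u\rangle.$$
Let $A:=\{\Delta>\sqrt\varepsilon\}$, so $\pi(A)\le\varepsilon$. Split $R=R^1+R^2+R^3$ according to the three integrands
$$(\mathbb I_A(s-s_\pi))(X_{\bar u}),\qquad(\mathbb I_{A^c}(s-s_\pi))(X_{\bar u}),\qquad s_\pi(X_{\bar u})-s_\pi(X_u).$$
Apply Lemma 3 with $f=\mathbb I_A\Delta^2$ and $q=p/2$, and use $\mathbb E\|X_u-X_{\bar u}\|^2\le6hd$. At time $t_0$, this gives
$$\mathbb E\langle R^1\rangle^{p/2}\le C\lambda,\qquad\langle R^2\rangle\le C\varepsilon,\qquad\mathbb E\langle R^3\rangle\le C\varepsilon^{p+1}.$$

Let $\zeta$ be the first time at which $|\Lambda_t-1|=\frac14$. If $\zeta\le t_0$, then some $\sup_{t\le t_0}|R^i_t|$ or $\langle R^i\rangle_{t_0}^{1/2}$ exceeds a positive constant. The Burkholder–Davis–Gundy and Markov inequalities, with exponents $p$, $2p+2$, and $2$ respectively, give $\Pr[\zeta\le t_0]\le C\lambda$. Itô's isometry gives
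$$\mathbb E(\Lambda_{\zeta\wedge t_0}-1)^2\le C\,\mathbb E\langle R\rangle_{t_0}\le C\varepsilon^2.$$

Define a Markov kernel by
$$\widetilde K(x,dy):=\Lambda(x,y)P(x,dy),\qquad\Lambda(x,y):=\mathbb E[\Lambda_{\zeta\wedge t_0}\mid X_0=x,X_{t_0}=y].$$
The stopped and unstopped path laws agree on $\{\zeta>t_0\}$. Hence $\kappa(x):=\mathsf{TV}(K(x),\widetilde K(x))$ satisfies
$$\mathbb E_\pi\kappa\le\tfrac54\Pr[\zeta\le t_0]\le C\lambda.$$

Suppose $\widetilde K$ sends the probability measure $g\pi$ to $g'\pi$. Reversibility gives $g'(y)=\int\Lambda(x,y)g(x)P(y,dx)$, and therefore
$$g'\le\tfrac54Pg,\qquad\|g'\|_2\le\tfrac54\|g\|_2^{1/2},\qquad\|g'-1\|_2\le\tfrac12\|g-1\|_2+C\varepsilon.\tag{9}$$
The second bound uses $\|Pg\|_2\le\|g\|_{4/3}\le\|g\|_2^{1/2}$. For the third, write $\Lambda g-1=(g-1)+(\Lambda-1)(g-1)+(\Lambda-1)$, and use $e^{-t_0}\le\frac14$ and $|\Lambda-1|\le\frac14$.

*Step 2: the two kernels rarely separate.* Let $g_i\pi:=\pi\widetilde K^i$. By (9), $\|g_i-1\|_2\le C\varepsilon$ for all $i$. Then (2) yields
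$$\mathbb E_\pi(g_{i+1}-3)_+\le\tfrac54\mathbb E_\pi(Pg_i-2)_+\le\tfrac54\|P(g_i-1)\|_{p+1}^{p+1}\le C\varepsilon^{p+1}.$$
Since $\kappa\le1$, it follows that $\mathbb E_\pi[g_i\kappa]\le3\,\mathbb E_\pi\kappa+\mathbb E_\pi(g_i-3)_+\le C\lambda$. Coupling one step at a time,
$$\mathbb E_{X\sim\pi}\mathsf{TV}(K^T(X),\widetilde K^T(X))\le C\lambda T.\tag{10}$$

*Step 3: the stopped kernel mixes.* Girsanov's theorem gives $\mathbb E\,\mathsf{KL}(P(X)\,\|\,\mathcal N(X,2t_0I))\le t_0Ld/4$. This Gaussian has density at most $1$, and the differential entropy of $\pi$ is at most $\frac d2\log(2\pi e)$. Hence $\mathbb E\,\mathsf{KL}(P(X)\,\|\,\pi)\le CLd$.

Let $g^x$ be the density of $\widetilde K(x)$ relative to $\pi$. Since $\widetilde K\le\frac54P$, we have $\mathbb E_X\mathbb E_\pi[g^X\log_+g^X]\le CLd$. Truncate $g^X$ at $e^{Ld/\varepsilon}$ and redistribute the excess according to $\pi$. This costs $O(\varepsilon)$ in expected total variation and leaves a density at most $e^{Ld/\varepsilon}+1$.

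The second bound in (9) brings its $L^2$ norm below $2$ in $O(\log(dL/\varepsilon))$ steps. The third brings it within $O(\varepsilon)$ of $1$ in $O(\ell)$ more. Thus $\mathbb E\,\mathsf{TV}(\widetilde K^T(X),\pi)\le C\varepsilon$. Combining this with (10) and $\lambda\ell\le C\varepsilon$ proves the claim. ∎

We next remove the dependence on dimension by using all of $s$. This needs only a Poincaré inequality.

**Proposition 4.** *For every measurable $s$, there is a Markov kernel $K_s$ such that, for all positive $C^1$ densities $\pi$ with Poincaré constant at most $1$,*
$$\mathbb E_{X\sim\pi}\mathsf{TV}(K_s(X),\pi)^2\le2\varepsilon_\pi^2,\qquad\varepsilon_\pi^2:=\mathbb E_\pi\|s-s_\pi\|^2.$$

*Proof.* Take finitely many such densities $\pi_i$ with finite errors, and positive weights $\omega_i$ summing to $1$. Put $\bar\pi:=\sum_i\omega_i\pi_i$ and $u_j:=\sqrt{\omega_j\pi_j/\bar\pi}$. Thus $u_j(x)^2$ is the posterior probability of $j$ given $x$.

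We have $\nabla u_j=\frac12u_j(s_{\pi_j}-s_{\bar\pi})$ and $s_{\bar\pi}=\sum_ju_j^2s_{\pi_j}$. Since a mean minimizes squared distance,
$$\sum_j\|\nabla u_j\|^2\le\frac14\sum_ju_j^2\|s_{\pi_j}-s\|^2.$$
Applying the Poincaré inequality of every $\pi_i$ to every $u_j$ gives
$$\sum_{i,j}\omega_i\mathrm{Var}_{\pi_i}(u_j)\le\frac14\sum_j\omega_j\varepsilon_{\pi_j}^2.\tag{11}$$

Now work in $L^2(\mathbb R^d)$. Let $f_i:=\sqrt{\pi_i}$, and write
$$\sqrt{\omega_i}\,f_iu_j=\sqrt{\omega_i\omega_j\pi_i\pi_j/\bar\pi}=\sqrt{q_{ij}}\,g_{ij},\qquad\|g_{ij}\|=1.$$
Both $q_{ij}$ and $g_{ij}$ are symmetric in $i,j$. Since $0\le\langle g_{ij},f_i\rangle\le1$,
$$\omega_i\mathrm{Var}_{\pi_i}(u_j)=q_{ij}\big(1-\langle g_{ij},f_i\rangle^2\big)\ge\tfrac12q_{ij}\|g_{ij}-f_i\|^2.$$
For $\psi(x):=\sum_ju_j(x)^2f_j$, symmetry and (11) therefore give
$$\sum_i\omega_i\big(1-\mathbb E_{\pi_i}\langle\psi(X),f_i\rangle\big)=\frac12\sum_{i,j}q_{ij}\|f_i-f_j\|^2\le2\sum_{i,j}q_{ij}\|g_{ij}-f_i\|^2\le\sum_i\omega_i\varepsilon_{\pi_i}^2.$$

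Measurable maps $\psi$ from $\mathbb R^d$ into the unit ball of $L^2$ form the unit ball of the dual of $L^1(\mathbb R^d;L^2)$. This set is convex and weak-* compact. On it, each functional
$$\psi\mapsto1-\mathbb E_\pi\langle\psi(X),\sqrt\pi\rangle-\varepsilon_\pi^2$$
is affine and continuous. We have shown that every finite convex combination of these functionals is nonpositive somewhere. By the minimax theorem, any finitely many are simultaneously nonpositive somewhere. By compactness, one $\psi$ works for all $\pi$.

Let $K_s(x)$ have density $\psi(x)^2/\|\psi(x)\|^2$, using any fixed density when $\psi(x)=0$. Its affinity $\int\sqrt{K_s(x)\,\pi}$ is at least $\langle\psi(x),\sqrt\pi\rangle$. The inequality $\mathsf{TV}(\rho,\pi)^2\le2(1-\int\sqrt{\rho\pi})$ finishes the proof. ∎

**Theorem 3.** *Let $\pi$ be a target, and let $(s,\pi)$ have $\varepsilon$-$L^p$ error, with $p\ge2$ and $\varepsilon\le\frac12$. Given one sample:*

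1. *$O_p(L^2d\,\varepsilon^{-p-1}\log(dL/\varepsilon))$ queries suffice for error $O_p(\varepsilon+\lambda_p(\varepsilon)\log(dL))$.*
2. *$(dL/\varepsilon)^{O(d)}$ queries suffice for error $O(\varepsilon)$.*

*Proof.* The first claim is Proposition 3.

For the second, partition space by a uniformly shifted grid of cubes of side $B:=d^3L^4/\varepsilon^4$. Subdivide them into cells of side $b\asymp\varepsilon/(LBd)$. On each cell of the cube containing the sample $X$, let $\hat s$ be the value of $s$ at the cell's lowest corner, rounded within $\varepsilon$ to a rational vector. Set $\hat s=0$ elsewhere, and return a draw from $K_{\hat s}(X)$. This takes $(B/b)^d$ queries. Up to translation, $\hat s$ has countably many possible values, so the kernels can be chosen measurably.

Let $\bar s$ be the field built in the same way from the cube containing the mean $\bar x$ of $\pi$. It is independent of $X$. It equals $\hat s$ except with probability at most $\mathbb E\|X-\bar x\|_1/B\le d/B$. By Proposition 4, it remains to show that $\mathbb E\|\bar s-s_\pi\|_{L^2(\pi)}^2=O(\varepsilon^2)$, where the expectation is over the shift.

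Since $\mathbb Es_\pi=0$, we have $\|s_\pi(x)\|\le L(\|x-\bar x\|+\sqrt d)$. With the Poincaré inequality, this gives $\mathbb E\|s_\pi\|^4\le CL^4d^2$. By Cauchy–Schwarz, the outside of the cube contributes at most $CL^2d\sqrt{d/B}=C\varepsilon^2$.

On each cell inside the cube, $\log\pi$ and $s_\pi$ vary by $O(\varepsilon)$. For each fixed point, the offset from its cell's corner is uniform on $[0,b)^d$. So the inside contributes at most $C\varepsilon^2+C\,\mathbb E_\pi\Delta^2=O(\varepsilon^2)$. ∎

Theorems 2 and 3 prove Theorem 1. Their error rates for polynomially many queries match whenever $L=d^{\Theta(1)}$. For $p=2$, they match throughout $\log^{100}d\le L\le d^{O(1)}$.

They also locate the sub-Weibull threshold when $L=d^{\Theta(1)}$. For $\beta\le2$ we have $x^2\le C_{\beta,r}(e^{rx^\beta}-1)$, so $\varepsilon$-$(\beta,r)$-MGF error implies $L^2$ error $O(\varepsilon^{\beta/2})$. Polynomially many queries therefore give vanishing error when $\varepsilon=o((\log d)^{-1/\beta})$. For $\beta<2$, Theorem 2 shows that this exponent is optimal.

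**Remark 1.** The gap closes under the assumptions of [YW26], namely $\beta=2$, $r=9$, and an $L_s$-Lipschitz $s$. For step size $h<\min\{\frac1{12LL_s},\frac12\}$, their Theorem 2 bounds the KL divergence after $i$ Langevin iterations by
$$e^{-hi/4}\,\mathsf{KL}_0+128L_s(L_s+L)dh+\tfrac83\varepsilon^2.$$
Starting from $\mathcal N(X,I)$ gives $\mathbb E\,\mathsf{KL}_0\le Ld/2$, so polynomially many queries yield error $O(\varepsilon)$. Our hard targets are not log-concave, and their smoothness grows at least polylogarithmically with $d$. We do not know whether the gap persists for strongly log-concave targets or for constant $L$.

## References

- [BGL14] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.
- [CCSW26] D. Y. Cao, A. Y. Chen, K. Sridharan, Y. Wu. On the robustness of Langevin dynamics to score function error. arXiv:2603.11319.
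- [CKK+18] A. Chiplunkar, M. Kapralov, S. Khanna, A. Mousavifar, Y. Peres. Testing graph clusterability: algorithms and lower bounds. FOCS, 2018.
- [DS96] P. Diaconis, L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.*, 1996.
- [GMRR26] G. Giapitzakis, A. Moitra, A. Risteski, D. Rohatgi. Error accumulation in reverse diffusion with an imperfect score: beyond path-space analyses. arXiv:2611.23617.
- [GOVW09] N. Grunewald, F. Otto, C. Villani, M. Westdickenberg. A two-scale approach to logarithmic Sobolev inequalities and the hydrodynamic limit. *Ann. Inst. H. Poincaré Probab. Statist.*, 2009.
- [GR02] O. Goldreich, D. Ron. Property testing in bounded degree graphs. *Algorithmica*, 2002.
- [GTYZ26] A. Gu, K. Tian, H. Yang, Y. Zhu. The tractability landscape of sampling with inexact scores. arXiv:2607.19004.
- [KLV24] F. Koehler, H. Lee, T.-D. Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. arXiv:2411.09117.
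- [KV23] F. Koehler, T.-D. Vuong. Sampling multimodal distributions with the vanilla score: benefits of data-based initialization. arXiv:2310.01762.
- [Rub16] A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. FOCS, 2016.
- [Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- [YW26] K. Y. Yang, A. Wibisono. Convergence of the inexact Langevin algorithm in KL divergence with application to score-based generative models. arXiv:2211.01512.
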